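# Mutual Enrichment in Ranked Lists and a Short Proof of the Refined mmHG Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mmHG statistic measures how strongly two rankings of the same $N$ elements agree at the top. Leibovich and Yakhini bounded its tail probability by a sum over $O(N^3)$ triples, using a five-way partition of permutations and separate enumerations of two of the classes. In this paper we give a shorter proof, based on the critical values of the hypergeometric tests. One chain of inequalities replaces the partition, and one symmetry argument replaces the enumerations. The proof yields a simpler formula with at most $N^2$ terms. This formula never exceeds the original bound and can be evaluated in $O(N^2)$ arithmetic operations.

## 1 Introduction

Measurements in molecular biology often produce a ranking, with no natural place at which to cut off its top. The minimum hypergeometric (mHG) statistic of Eden *et al.* [1] handles this by trying every cutoff and keeping the smallest hypergeometric tail. GOrilla [2] applies it to GO terms, and Wagner [6] gives algorithms and p-value bounds for a generalization. These methods compare one ranking with a fixed set. To compare two rankings, miTEA [5] optimizes a cutoff in each, which leads to the mmHG statistic.

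The optimized score is not a p-value. Its null distribution is defined over all $N!$ permutations, so computable upper bounds are used in practice. The main mathematical result of Leibovich and Yakhini [3, Section 3.2] is such a bound, which they apply to position weight matrix motifs (see also the journal version [4]). For each pair of cutoffs and each intersection size, they split the permutations into five classes. They argue that three classes are accounted for at smaller cutoffs, and they enumerate the other two. We know of no other proof of this bound.

In this work we prove the same bound, for every $N$ and every score, without the partition and without enumerating permutations. The idea of discarding what is already significant at a neighbouring smaller cutoff is due to [3], and the events we arrive at are essentially the classes retained there. Viewing significance as the crossing of a boundary is familiar from the one-list setting [1], [6], and minimal witnesses and random relabelling are standard tools. Our contribution is the chain (5), which determines the shape of a first crossing in one line, together with the formula (6) for its probability.

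## 2 Background and Definitions

### 2.1 Two Ranked Lists – the mmHG Statistic

Number the elements by their rank in the first list, so that the second list becomes a permutation $\pi\in S_N$. Under the null model $\pi$ is uniform. We draw $\pi$ as $N$ *points* in an $N\times N$ grid, with the point of column $k$ in row $\pi(k)$. Every row and every column holds exactly one point.

For $0\le i,j\le N$, let $R_{ij}$ be the rectangle in which the first $i$ rows meet the first $j$ columns, and let $X_{ij}$ be the number of points in it. Thus $X_{ij}$ is the size of the intersection of the top $i$ of one list with the top $j$ of the other. It is hypergeometric, and for integers $b$ we write

$$
h(i,j,b)=\Pr(X_{ij}=b)=\frac{\binom ib\binom{N-i}{j-b}}{\binom Nj},
\qquad H(i,j,b)=\Pr(X_{ij}\ge b).
$$

Following [3], the score of $\pi$ and the p-value of a score $s\ge0$ are

$$
\mathrm{mmHG}(\pi)=\min_{1\le i,j\le N}H\bigl(i,j,X_{ij}(\pi)\bigr),
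\qquad p(s,N)=\Pr(\mathrm{mmHG}\le s).
$$

### 2.2 The Leibovich–Yakhini Bound

The expressions below are needed only to state the original bound and to match it with ours. Let $1\le i,j\le N$ and $\max(0,i+j-N)\le b\le\min(i,j)$. Put $T=\binom{N-i}{j-b}(j-b)!\,(N-j)!$ and

$$
\begin{aligned}
\Lambda&=\tbinom ib\tbinom jb\,b!\;T=N!\,h(i,j,b),\\
A&=\tbinom{i-1}{b-1}\tbinom{j-1}{b-1}(b-1)!\;T,\\
B&=\tbinom{i-1}{b-2}\tbinom{j-1}{b-2}(b-2)!\,(i-b+1)(j-b+1)\;T,
\end{aligned}
$$

where $A=0$ if $b<1$ and $B=0$ if $b<2$. In [3], $A$ and $B$ are denoted $|\psi_3|$ and $|\psi_5|$.

Let $J(i,j,b)$ be $1$ if $H(i,j,b)>s$ and $0$ otherwise. If $i=1$ or $j=1$, set $\Lambda^*(i,j,b)=\Lambda$. Otherwise set

$$
\Lambda^*(i,j,b)=J(i-1,j,b-1)\,J(i,j-1,b-1)\,\bigl[A\,J(i-1,j-1,b-1)+B\,J(i-1,j-1,b-2)\bigr].
$$

The theorem to be proved is that, for all $N\ge1$ and $s\ge0$,

$$
p(s,N)\le\frac1{N!}\sum_{i,j,b:\ H(i,j,b)\le s}\Lambda^*(i,j,b). \tag{1}
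$$

For $s\ge1$ the terms with $i=j=1$ already contribute $1$ to the right-hand side. From now on we fix $0\le s<1$.

## 3 Algorithms and Results

Sections 3.1 and 3.2 derive our bound, and Section 3.3 checks that it implies (1). The remaining two subsections are by-products and are not used in the proof.

### 3.1 From Scores to Counts – the Critical Values

For $0\le i,j\le N$, let $c_{ij}$ be the least integer $b$ with $H(i,j,b)\le s$. Then $c_{ij}\ge1$, and

$$
H(i,j,b)\le s\iff b\ge c_{ij}. \tag{2}
$$

Call $R_{ij}$ *significant* if $X_{ij}\ge c_{ij}$. A rectangle with $i=0$ or $j=0$ is never significant, so $\mathrm{mmHG}(\pi)\le s$ exactly when some rectangle is significant.

Adding a row to a rectangle adds at most one point:

$$
X_{i-1,j}\le X_{ij}\le X_{i-1,j}+1. \tag{3}
$$

Hence $H(i-1,j,b)\le H(i,j,b)\le H(i-1,j,b-1)$, and the critical values obey the same rule:

$$
c_{i-1,j}\le c_{ij}\le c_{i-1,j}+1. \tag{4}
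$$

Both statements also hold for adding a column.

### 3.2 An Upper Bound for the p-value

**A minimal rectangle.** Suppose that $\mathrm{mmHG}(\pi)\le s$, and take a significant $R_{ij}$ with $i+j$ smallest. Since $R_{i-1,j}$ is not significant, (3) and (4) give

$$
c_{ij}\le X_{ij}\le X_{i-1,j}+1\le c_{i-1,j}\le c_{ij}. \tag{5}
$$

So equality holds throughout, and likewise with $(i,j-1)$ in place of $(i-1,j)$. In particular, $(i,j)$ belongs to the non-random set

$$
F=\{(i,j):\ 1\le i,j\le N,\ \ c_{i-1,j}=c_{i,j-1}=c_{ij}\}.
$$

For a pair in $F$ we write $b=c_{ij}$ and $a=c_{i-1,j-1}$. By (4), $a$ is $b-1$ or $b$.

The equalities also say that $R_{ij}$ holds exactly $b$ points, including a point $P$ in row $i$ and a point $Q$ in column $j$. If $P=Q$, the other $b-1$ points lie in $R_{i-1,j-1}$, which is not significant, so $a=b$. Thus $\pi$ belongs to the following event, defined for each $(i,j)\in F$.

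> $E_{ij}$: the rectangle $R_{ij}$ holds exactly $b$ points, including a point $P$ in row $i$ and a point $Q$ in column $j$, where $P=Q$ is permitted only if $a=b$.

**Its probability.** Fix $(i,j)\in F$ and a permutation with $X_{ij}=b$. Its $b$ points in $R_{ij}$ form $ab$ permitted ordered pairs $(P,Q)$, namely $b^2$ if $a=b$ and $b(b-1)$ if $a=b-1$.

Now shuffle the first $i$ rows of the grid uniformly at random, and independently shuffle the first $j$ columns. No point enters or leaves $R_{ij}$. For any given pair, whether or not $P=Q$, the probability that $P$ lands in row $i$ and $Q$ lands in column $j$ is $1/(ij)$. Different pairs give disjoint events, because a row or column holds only one point. The shuffled permutation therefore lies in $E_{ij}$ with probability $ab/(ij)$. Shuffling preserves both $X_{ij}$ and the uniform distribution on $S_N$, so

$$
\Pr(E_{ij})=\frac{ab}{ij}\,h(i,j,b). \tag{6}
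$$

The union bound over $F$ now gives

$$
\boxed{\ p(s,N)\le U(s,N):=\sum_{(i,j)\in F}\frac{c_{i-1,j-1}\,c_{ij}}{ij}\;h(i,j,c_{ij}).\ } \tag{7}
$$

### 3.3 Comparison to the Original Formula

Consider a nonzero term of (7). Then $h(i,j,b)>0$ and $H(i,j,b)\le s$, so the triple $(i,j,b)$ occurs in (1). If $i=1$ or $j=1$, its contribution there is $h(i,j,b)\ge\Pr(E_{ij})$.

Let $i,j\ge2$. Cancelling factorials in the definitions gives

$$
A=\frac b{ij}\,\Lambda,\qquad B=(b-1)A.
$$

By (2), $J(i-1,j-1,b-1)=a-b+1$, and the other three indicators in $\Lambda^*$ equal $1$. Hence

$$
\Lambda^*(i,j,b)=(a-b+1)A+(b-1)A=aA=N!\,\Pr(E_{ij}).
$$

All terms of (1) are nonnegative, so its right-hand side is at least $U(s,N)$. **This proves (1).** ∎

We can also say exactly how the two bounds differ. A nonzero term of (1) with $i,j\ge2$ satisfies $c_{ij}\le b\le\min(c_{i-1,j},c_{i,j-1})$, by (2). By (4), this forces $(i,j)\in F$ and $b=c_{ij}$. So the two sums agree on $i,j\ge2$.

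The remaining triples of (1) are $(1,k,1)$ and $(k,1,1)$ for $1\le k\le m$, where $m=\lfloor sN\rfloor$. Each contributes $k/N$ to (1) and $1/N$ to (7). The right-hand side of (1) therefore equals

$$
U(s,N)+\frac{m(m-1)}N .
$$

The bounds coincide for $s<2/N$, and (7) is strictly smaller for $2/N\le s<1$.

### 3.4 Assessment of Tightness

Let $M(\pi)$ be the number of significant rectangles $R_{ij}$ for which none of $R_{i-1,j}$, $R_{i,j-1}$, $R_{i-1,j-1}$ is significant. Section 3.2 used minimality only through these three neighbours, so every such rectangle has $(i,j)\in F$ and $\pi\in E_{ij}$.

Conversely, on $E_{ij}$ the rectangle $R_{ij}$ is significant. Its first two neighbours hold $b-1$ points each and the third holds $b-|\{P,Q\}|<a$ points, so none of them is significant. Thus $U(s,N)=\mathbb E M$, while $p(s,N)=\Pr(M\ge1)$, and the error is exactly

$$
U(s,N)-p(s,N)=\mathbb E\,\max(M-1,0).
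$$

For example, take $N=4$ and $s=1/4$. Then

$$
(c_{ij})_{1\le i,j\le4}=\begin{pmatrix}1&2&2&2\\2&2&3&3\\2&3&3&4\\2&3&4&5\end{pmatrix},
\qquad F=\{(1,1),(2,2),(3,3)\},
$$

and $U=\frac14+\frac1{12}+\frac16=\frac{12}{24}$. The exact p-value is $\frac{11}{24}$. The only permutation counted twice is $1324$, which lies in both $E_{11}$ and $E_{33}$.

### 3.5 Application in Computing the Bound

The evaluation of (1) described in [3] takes $O(N^3)$ hypergeometric tail calculations. By (4), a single tail decides $c_{ij}$ once $c_{i-1,j}$ is known, so $N^2$ tails suffice for (7).

These tails can also be obtained from one another. The event $X_{i-1,j}<b\le X_{ij}$ says that $R_{ij}$ holds exactly $b$ points, one of them in row $i$. Shuffling the first $i$ rows shows that its probability is $\frac bi\,h(i,j,b)$. Therefore

$$
H(i,j,b)=H(i-1,j,b)+\frac bi\,h(i,j,b),\qquad H(i,j,b+1)=H(i,j,b)-h(i,j,b).
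$$

**Input:** the number of elements $N$ and a score $0\le s<1$.

**Algorithm:**

1. Tabulate $0!,\dots,N!$ and set $c_{0k}=c_{k0}=1$ for $0\le k\le N$.
2. For each $j=1,\dots,N$, start from $b=1$ and $t=0$. For $i=1,\dots,N$:
   - add $\frac bi\,h(i,j,b)$ to $t$;
   - if $t>s$, subtract $h(i,j,b)$ from $t$ and then increase $b$ by one;
   - record $c_{ij}=b$.
3. Return the sum (7).

By (4) and the two recurrences, each pass of the inner loop ends with $b$ equal to the critical value and $t=H(i,j,b)$. Each value of $h$ takes a constant number of operations on the tabulated factorials. The total is $O(N^2)$ operations in exact arithmetic.

## 4 Concluding Remarks

The refined mmHG bound rests on two facts. Intersection sizes and their critical values both grow by zero or one when a cutoff advances, and the null model is invariant under shuffling rows and columns. The explicit hypergeometric formula plays no part in deriving (7). It is needed only to evaluate the bound and to match it with the expression in [3]. The problem raised there of determining the exact distribution of mmHG is not settled here. By Section 3.4, it amounts to computing $\mathbb E\max(M-1,0)$.
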